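# ONE PRODUCT SUFFICES: A SHORT PROOF OF THE ORBIT LEARNING GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy fitted to sampled constraints can exploit the errors in those samples. The main theorem of ORBIT limits this effect for a mediator that decides when to interrupt a tool-using agent: the fitted mediator is nearly obedient, nearly within budget, and nearly optimal in the population. Its existing proof invokes martingale concentration and the sensitivity of a relaxed linear program. We give a proof that invokes neither. It applies Markov's inequality to a sum of mean-one products, takes a logarithm, and evaluates the defining inequality of the multiplier at one point.

The argument takes two paragraphs. It proves all three conclusions at the stated rates, for dependent observations and every sample size. Two optional additions recover the explicit constants in the original appendix and remove the number of recommendation profiles from the bounds.

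## 1 INTRODUCTION

Learning when to stop an agent is a constrained estimation problem. The defender wants to prevent harm, limit the interruption of legitimate work, and issue recommendations that its monitors have reason to follow. All three quantities are estimated from the same records that select the policy. ORBIT (Anonymous, 2026) makes this selection with a linear program (LP), and its Theorem 1 bounds what is lost in passing from the records to the population.

The original proof, the only one we know of, starts from the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). That inequality rests on an estimate for the expected exponential of an observation. We work instead with an *affine* function of each observation, divided by its conditional mean. A product of these ratios has expectation exactly one, so there is no expectation to estimate. Such products are familiar from betting arguments (Shafer & Vovk, 2001; Waudby-Smith & Ramdas, 2024). Appendix A discusses this and other earlier work.

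This paper contributes three things: **(1)** a self-contained proof of the ORBIT theorem whose only analytic input is $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$; **(2)** a substitution that recovers the original numerical constants; and **(3)** a sharper bound for ORBIT's aggregation rule. The first does not depend on the other two. Table 1 locates each result.

**Table 1:** Results and their relation to Anonymous (2026).

| Claim & Comparison | Key Result | Evidence |
|---|---|---|
| The theorem has an elementary proof. *Compared with its Theorem 1* | Same hypotheses, conclusions, and rates | Theorem 1, App. B.1 |
| The constants can be kept. *Compared with its Appendix E.1* | Identical allowances | Corollary 1(a), App. B.2 |
| The profile count is unnecessary. *Compared with $K=3^m$* | $\log K$ becomes $\log 3$ or $\log 5$ | Corollary 1(b), App. B.2 |

## 2 Learning a Mediator from Dependent Observations

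Let $\mathcal S$ be a finite set of contexts and let $\mathcal D=\{\text{ALLOW}\prec\text{INSPECT}\prec\text{BLOCK}\}$. With $m$ monitors, the set of recommendation profiles is $\mathcal A=\mathcal D^m$, of size $K$. A policy $x\in\mathcal X=\prod_{s\in\mathcal S}\Delta(\mathcal A)$ assigns a distribution over profiles to each context. A policy is *pure* if it assigns a single profile $\sigma_s$ to each context. There are $K^{|\mathcal S|}$ pure policies, and every $x$ is a mixture of them, with weight $\prod_s x_s(\sigma_s)$ on $\sigma$.

### 2.1 The Training Program

The population problem is described by linear functions on $\mathcal X$, which we call *rows*. They are the utility $U$, the benign cost $F$, and the gains $G_q$ from $Q\ge1$ possible changes of a monitor's report. Deviation regret is $\mathrm{Reg}_{\rm dev}(x)=\max_q[G_q(x)]_+$. Each row $f$ has an estimate $\widehat f$.

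Let $g$ range over the constraint rows. Its limit $\ell_g$ is $\alpha$ for $F$ and $\varepsilon_{\rm CE}\ge0$ for each $G_q$. Training computes

$$\widehat x\in\arg\max_{x\in\mathcal X}\widehat U(x)\quad\text{subject to}\quad \widehat g(x)\le\ell_g\ \text{ for every }g. \tag{1}$$

Let $x^\star$ solve the same program with the population rows.

An *optimal multiplier* of (1) has its usual meaning (Rockafellar, 1970, §28). It is a vector $\lambda\ge0$ for which the maximum of the Lagrangian over $\mathcal X$ equals the optimal value; for an LP, these are the optimal dual vectors. By this definition,

$$\widehat U(x)\le\widehat U(\widehat x)+\sum_g\lambda_g\big(\widehat g(x)-\ell_g\big)\qquad\text{for all }x\in\mathcal X. \tag{2}$$

The theorem assumes such a multiplier, so the proof does not need to produce one.

### 2.2 Learning Guarantees

**Assumption 1** (Bounded, conditionally unbiased rows)**.** *Both programs are feasible. For each row $f$ there are a fixed count $n\ge1$, a bound $B>0$, a filtration $(\mathcal F_j)$, and adapted random linear functions $Y_1,\dots,Y_n:\mathcal X\to[-B,B]$ such that, for each $x$, almost surely*

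$$\widehat f(x)=\frac1n\sum_{j=1}^nY_j(x),\qquad f(x)=\frac1n\sum_{j=1}^n\mathbb E[Y_j(x)\mid\mathcal F_{j-1}].$$

*For $U$, $(n,B)=(N,V)$. For $F$, $(n,B)=(N_{\rm ben},F_{\max})$. For each $G_q$, $n\ge n_{\min}\ge1$ and $B=G$.*

This writes out the sampling hypothesis as the original proof uses it: raw contributions are bounded, and the estimation error is an average of martingale differences. Different rows may share observations and depend on one another arbitrarily. An obedience row may be averaged over its $n_q$ supporting decisions, or over all $N$ decisions with zeros inserted.

Define

$$r(B,n,p)=B\sqrt{\frac{8\big(|\mathcal S|\log K+\log(2/p)\big)}{n}},$$

$$\zeta_U=r\big(V,N,\tfrac\delta3\big),\qquad \zeta_F=r\big(F_{\max},N_{\rm ben},\tfrac\delta3\big),\qquad \zeta_G=r\big(G,n_{\min},\tfrac\delta{3Q}\big).$$

**Theorem 1** (Utility learning and obedience; Anonymous, 2026)**.** *Let Assumption 1 hold and let $0<\delta<1$. With probability at least $1-\delta$,*

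$$\mathrm{Reg}_{\rm dev}(\widehat x)\le\varepsilon_{\rm CE}+\zeta_G,\qquad F(\widehat x)\le\alpha+\zeta_F,$$

*and, whenever (1) has an optimal multiplier with $\|\lambda\|_1\le L$,*

$$U(x^\star)-U(\widehat x)\le2\zeta_U+L\max\{\zeta_G,\zeta_F\}.$$

Appendix B.1 contains the whole proof. Because $\log6\le3|\mathcal S|\log K$, the allowances have the orders in the original statement:

$$\zeta_U=O\Big(V\sqrt{\tfrac{|\mathcal S|\log K+\log(1/\delta)}{N}}\Big),\quad \zeta_F=O\Big(F_{\max}\sqrt{\tfrac{|\mathcal S|\log K+\log(1/\delta)}{N_{\rm ben}}}\Big),\quad \zeta_G=O\Big(G\sqrt{\tfrac{|\mathcal S|\log K+\log(Q/\delta)}{n_{\min}}}\Big).$$

The original training-coverage bound follows by solving $\zeta_G\le\varepsilon_{\rm tgt}-\varepsilon_{\rm CE}$ for $n_{\min}$, where $\varepsilon_{\rm tgt}$ is the target regret.

### 2.3 Smaller Allowances

Theorem 1 does not use the way ORBIT combines reports. Write $e_d\in\mathbb R^{\mathcal D}$ for the unit vector of intervention $d$. For a fixed $\eta\in[0,1]$, profile $c$ produces the intervention distribution

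$$P_c=(1-\eta)\,e_{\operatorname{med}(c)}+\frac\eta m\sum_{i=1}^m e_{c_i}.$$

Training decision $j$ has a context $s_j$ and, for the row in question, a vector $y_j\in\mathbb R^{\mathcal D}$ of stored action values (Anonymous, 2026, Appendix D). Its contribution is

$$Y_j(x)=\sum_c x_{s_j}(c)\,\langle\psi(c),y_j\rangle. \tag{3}$$

For utility and cost, $\psi(c)=P_c$. For the deviation in which monitor $i$ reports $b$ when told $a$, we have $\psi(c)=\mathbf 1\{c_i=a\}\,(P_{(b,c_{-i})}-P_c)$. Decisions outside that deviation's information set have $y_j=0$.

**Corollary 1** (Smaller allowances)**.**

*(a) Theorem 1 holds with all three allowances halved.*

*(b) If the contributions have the form (3), one may in addition replace $K$ by $3$ in $\zeta_U$ and $\zeta_F$, and by $5$ in $\zeta_G$.*

Part (a) gives exactly the constants of the original Appendix E.1. With five monitors, part (b) reduces the coefficient of $|\mathcal S|$ from $\log243$ to $\log3$ or $\log5$. Both parts are proved in Appendix B.2.

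## 3 Comparison of the Proofs

### 3.1 An Identity Replaces the Concentration Theorem

The original proof obtains its dependence on sample size and confidence by citing conditional Hoeffding concentration. The usual proof of that result bounds an exponential by a chord and controls the resulting log moment-generating function through its second derivative. It then iterates the estimate along the filtration and optimizes a Chernoff parameter.

Here those steps are replaced by the identity

$$\mathbb E\prod_{j=1}^n\frac{1+tZ_j}{1+t\,\mathbb E[Z_j\mid\mathcal F_{j-1}]}=1$$

and one logarithm. The variables $Z_j$ lie in $[0,1]$ and are deliberately left uncentered. The centered factor $1+t(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}])$ can be negative, so using it requires a restriction on $t$ and a separate case for small samples. In the ratio, numerator and denominator are both at least one, and a single calculation covers every $t>0$.

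### 3.2 The Relaxed Program Is Not Needed

The original utility argument introduces a third program with enlarged limits. It checks that $x^\star$ is feasible there and bounds the change in optimal value by LP sensitivity. Substituting $x^\star$ into (2) gives the required comparison directly, because (2) also holds at empirically infeasible policies.

## 4 Limitations

The original proof is already short if Azuma–Hoeffding and LP sensitivity are taken as given. The saving here is that the proof is short without them. The reduction to pure policies and the division of $\delta$ among rows are retained from the original, and our sum of products does the work of its union bound. We claim no new concentration inequality.

The most elementary version has allowances twice those in the original appendix. The original theorem leaves this constant unspecified, and recovering it in Corollary 1(a) uses Hoeffding's calculation. Both proofs treat sample counts as fixed. Neither verifies conditional unbiasedness for ORBIT's recordings.

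## 5 Conclusion

ORBIT's learning guarantee follows from a mean-one product, Markov's inequality, and the definition of an optimal multiplier. Dependence among training decisions enters only in computing the mean of the product. The policy class enters only through the number of products added together, and ORBIT's aggregation rule allows that number to be reduced.

## APPENDICES

**Appendix organization.** Appendix A identifies the sources of the ideas used. Appendix B.1 proves the theorem, and Appendix B.2 proves the optional refinements.

## A EXTENDED RELATED WORK

**Products and betting.** Shafer & Vovk (2001, Chapter 3) prove a law of large numbers by multiplying affine factors and bounding their logarithms by a quadratic. That is the idea behind Lemma 1. Vovk (2007) gives a betting form of Hoeffding's inequality, and Waudby-Smith & Ramdas (2024) build confidence sets from products with mean exactly one. Our factor $(1+tZ)/(1+t\mu)$ is a bet of size $t/(1+t\mu)$ on $Z-\mu$. Its numerator also appears in Hoeffding (1963), as the chord above an exponential.

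**Mixtures of martingales.** Seldin et al. (2012) control all mixtures of a family of martingales with one application of Markov's inequality, a device we also use. Their Hoeffding-type bound, with a uniform prior on pure policies, implies Lemma 1. Its proof needs the Azuma–Hoeffding moment estimate and the Donsker–Varadhan inequality, neither of which is used below.

**Learning under sampled constraints.** Wang & Ahmed (2008) and Guigues et al. (2016) analyze sample approximations of programs with expectation constraints. Chamon et al. (2021) use dual variables to obtain guarantees for nonconvex constrained learning, taking uniform convergence as an assumption. Evaluating a Lagrangian at an infeasible point is the standard step behind global sensitivity bounds (Boyd & Vandenberghe, 2004, §5.6). Fu & Lin (2025) transfer approximate Bayes correlated equilibria from samples to the population in auctions.

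## B PROOFS

### B.1 Learning from One Product

We use the inequality

$$u-\frac{u^2}2\le\log(1+u)\le u\qquad(u\ge0), \tag{4}$$

which follows by integrating $1-u\le1/(1+u)\le1$.

**Lemma 1** (One row, all policies)**.** *Under Assumption 1, fix a row $f$ with parameters $(n,B)$, and let $0<p<1$. With probability at least $1-p$, $|\widehat f(x)-f(x)|\le r(B,n,p)$ for every $x\in\mathcal X$.*

*Proof.* Define $t>0$ by $e^{nt^2/2}=2K^{|\mathcal S|}/p$, so that $r(B,n,p)=2Bt$. For each pure policy $\sigma$ and each sign $\pm$, put

$$Z_j=\frac{B\pm Y_j(\sigma)}{2B}\in[0,1],\qquad \mu_j=\mathbb E[Z_j\mid\mathcal F_{j-1}],\qquad W=\prod_{j=1}^n\frac{1+tZ_j}{1+t\mu_j}.$$

The $j$th factor has mean one given $\mathcal F_{j-1}$, so $\mathbb EW=1$. By Markov's inequality, with probability at least $1-p$ the sum of these $2K^{|\mathcal S|}$ positive products is at most $e^{nt^2/2}$. On that event, by (4), each of them satisfies

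$$\frac{nt^2}2\ \ge\ \log W\ \ge\ \sum_{j=1}^n\Big(tZ_j-\frac{t^2}2-t\mu_j\Big)\ =\ \pm\frac{nt}{2B}\big(\widehat f(\sigma)-f(\sigma)\big)-\frac{nt^2}2. \tag{5}$$

Hence $|\widehat f-f|\le2Bt$ at every pure policy and, by linearity, at every mixture of pure policies. □

*Proof of Theorem 1.* Apply Lemma 1 to $U$ and $F$ with $p=\delta/3$, and to each $G_q$ with $p=\delta/(3Q)$. With probability at least $1-\delta$, every row is within its allowance of its estimate throughout $\mathcal X$. Since $\widehat x$ is feasible for (1), we get $F(\widehat x)\le\alpha+\zeta_F$ and $G_q(\widehat x)\le\varepsilon_{\rm CE}+\zeta_G$ for all $q$. The last bound is nonnegative, so it also bounds $\mathrm{Reg}_{\rm dev}(\widehat x)$. Since $x^\star$ is feasible in the population, $\widehat g(x^\star)-\ell_g\le\zeta:=\max\{\zeta_G,\zeta_F\}$ for every $g$. Substituting $x^\star$ into (2) gives

$$U(x^\star)-\zeta_U\ \le\ \widehat U(x^\star)\ \le\ \widehat U(\widehat x)+L\zeta\ \le\ U(\widehat x)+\zeta_U+L\zeta.\qquad\square$$

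### B.2 Reducing the Allowances

*Proof of Corollary 1(a).* The following calculation is Hoeffding's (1963). For $|y|\le1$, let $\varphi(u)=\log(\cosh u+y\sinh u)$. Then $\varphi(0)=0$, $\varphi'(0)=y$, and

$$\varphi''=1-(\varphi')^2=(1-y^2)e^{-2\varphi}\in[0,1].$$

Integrating twice shows that the positive affine function $A(y)=\cosh t+y\sinh t$ satisfies $ty\le\log A(y)\le ty+t^2/2$ on $[-1,1]$.

In Lemma 1, keep $t$ and replace the $j$th factor by $A(2Z_j-1)/A(2\mu_j-1)$. This factor still has conditional mean one, and (5) becomes

$$\frac{nt^2}2\ \ge\ \log W\ \ge\ \pm\frac{nt}{B}\big(\widehat f(\sigma)-f(\sigma)\big)-\frac{nt^2}2.$$

The error is therefore at most $Bt$. The proof of Theorem 1 is unchanged. □

*Proof of Corollary 1(b).* For each row, we find a small nonrandom set $\mathcal R\subseteq\mathcal A$ such that every $\psi(c)$ lies in the convex hull of $\psi(\mathcal R)$.

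For utility and cost, take the three unanimous profiles. Their images are the unit vectors, and every $P_c$ is a mixture of these.

For a deviation from $a$ to $b$ by monitor $i$, we have $\psi(c)=0$ unless $c_i=a$. When $c_i=a$,

$$\psi(c)=(1-\eta)(e_{d'}-e_d)+\frac\eta m(e_b-e_a),$$

where $d$ and $d'$ are the medians before and after the change. The median is monotone in each report. Thus either $d'=d$, or $(d,d')$ is one of the three pairs of distinct interventions ordered in the same direction as $(a,b)$. Counting zero, $\psi$ takes at most five values. Let $\mathcal R$ contain one profile for each value.

For every $x$ there is now a policy $x'$, supported on $\mathcal R$ in each context, with $\sum_cx'_s(c)\psi(c)=\sum_cx_s(c)\psi(c)$ for all $s$. By (3), $\widehat f(x')=\widehat f(x)$ for all data. Taking expectations gives $f(x')=f(x)$. It therefore suffices to run part (a) on the $|\mathcal R|^{|\mathcal S|}$ pure policies supported on $\mathcal R$, which replaces $K$ by $|\mathcal R|$. □
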